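# Convex Promises Limit Quantum Speedups: A Classical Simulation for Bandit, Submodular, and Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which assumptions on an objective function allow a large quantum speedup in black-box optimization. Exponential query speedups are known for specially built objectives. For natural classes, their absence has been shown one problem at a time, and general simulation theorems do not apply. We prove a simulation theorem for an arbitrary class. If a quantum algorithm finds an $\varepsilon$-optimal arm with $Q$ coherent reward queries, then a classical algorithm finds a $2\varepsilon$-optimal arm with $O(Q^2\log(2\mathsf N)+\varepsilon^{-2})$ noisy samples. Here $\mathsf N$ is a new complexity measure, the *convex covering number*. For a convex class it is at most the number of arms, and the bound is tight. We extend the simulation to exact value and derivative oracles. As consequences, (i) polynomially many quantum value queries cannot improve the approximation ratio of submodular or subadditive maximization under any known downward-closed constraint, and (ii) strictly feasible convex conditions on derivatives of bounded order allow at most a quadratic query speedup, up to polynomial factors.

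## 1 Introduction

The basic measure of difficulty in bandit learning and black-box optimization is the number of queries needed to find a good decision. For a class $\mathcal F$ of objectives, it is informally

$$
\min\{T:\ \text{some $T$-query algorithm nearly maximizes every } f\in\mathcal F\}. \tag{1}
$$

The class is the learner's prior knowledge. It may promise, for example, that the objective is linear, smooth, or submodular.

A quantum algorithm can query many decisions in superposition, and this can reduce (1). With no promise, the gain is quadratic (Dürr and Høyer, 1996; Wang et al., 2021). With a carefully designed promise, polynomially many quantum queries can replace $\exp(n^{\Omega(1)})$ classical ones in dimension $n$ (Leng et al., 2025). What structure such a speedup requires is a long-standing question (Aaronson and Ambainis, 2014).

The classes used in machine learning lie between these extremes. Submodular functions are a central example. Jiang et al. (2026) obtain a $(1/2-\varepsilon)$-approximation for unconstrained submodular maximization with $O_\varepsilon(\log n)$ quantum queries, whereas classical algorithms need $\Omega(n/\log n)$ (Li et al., 2022). They also prove quantum barriers at the classical thresholds $1/2$ and $1-1/e$ of two basic problems. For other constraints the classical threshold is not known, so there is no tight hard instance to adapt. This leaves two questions.

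*How large can the quantum speedup be for such classes? In particular, is there a constraint under which polynomially many quantum value queries achieve a better ratio for submodular maximization than polynomially many classical ones?*

### 1.1 Contributions

We answer both questions using one feature of these classes: they are closed under averaging.

**A general simulation (Section 3).** For every reward class, the classical query complexity is at most the square of the quantum one times the logarithm of the convex covering number, up to a factor two in accuracy and an additive $O(\varepsilon^{-2})$. For convex classes we give a matching example. A gap between polynomial and superpolynomial complexity on $2^n$ arms, at inverse-polynomial accuracy, therefore requires a promise that is not a union of $2^{\mathrm{poly}(n)}$ convex sets.

**Exact oracles and approximation ratios (Section 4).** Suppose a quantum algorithm achieves ratio $\alpha$ for constrained submodular maximization with $Q$ exact value queries. We show that a classical algorithm achieves $\alpha-\eta$ with $O(Q^2n^9/\eta^4)$ value queries. The quantum algorithm need not tolerate noise, and the exponent of $Q$ is optimal. We prove the analogous result for continuous objectives, even when a quantum query returns all derivatives at a point and a classical query returns one noisy bit.

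All results count queries to the objective. The class and the feasible set are known to the algorithm, and we make no claim about running time.

### 1.2 Preliminaries

We write $\mathcal P(S)$ for the distributions on $S$, $D_{\rm TV}$ for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information. The norm of an operator is its operator norm. For $a,b\in[0,1]$, let $\mathrm{kl}(a\|b)$ be the binary KL divergence, and let

$$h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .$$

We use the standard inequalities

$$(a-b)^2\le h^2(a,b)\le \mathrm{kl}(a\|b). \tag{2}$$

## 2 Classical and Quantum Black-Box Optimization

A problem consists of a finite set $\mathcal X$ of arms, a nonempty feasible set $\Pi\subseteq\mathcal X$, and a class $\mathcal F\subseteq[0,1]^{\mathcal X}$. An algorithm queries an unknown $f\in\mathcal F$ and outputs $\hat z\in\Pi$. Let $f^\star=\max_{z\in\Pi}f(z)$. A decision $z\in\Pi$ is *$\varepsilon$-optimal* if $f(z)\ge f^\star-\varepsilon$. For $\alpha\in[0,1]$, an algorithm is an *$(\alpha,\varepsilon)$-approximation on $\mathcal F$* if

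$$\mathbb E f(\hat z)\ge\alpha f^\star-\varepsilon\qquad\text{for all }f\in\mathcal F .$$

### 2.1 Classical access

A *bandit algorithm* pulls arms adaptively. Pulling $x$ returns an independent Bernoulli variable with mean $f(x)$. One exact evaluation of $f$ can simulate a pull. Let $\mathsf R(\mathcal F,\varepsilon)$ be the least number of pulls with which some algorithm returns an $\varepsilon$-optimal decision with probability at least $2/3$, for every $f\in\mathcal F$.

### 2.2 Quantum access

An oracle is a unitary $O=\sum_x|x\rangle\langle x|\otimes V_x$, and we call the $V_x$ its *blocks*. An extra index whose block is the identity permits controlled calls. A $Q$-query algorithm starts in a fixed state, interleaves fixed unitaries with $Q$ calls to $O$ or $O^{-1}$, and measures. This includes internal randomness and intermediate measurements. We assume $Q\ge1$, since an algorithm with no queries is already classical.

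**Example 1 (Amplitude oracle).** The block $V_x$ is the rotation of one qubit that sends $|0\rangle$ to $\sqrt{1-f(x)}\,|0\rangle+\sqrt{f(x)}\,|1\rangle$. This is an instance of the bandit oracle of Wang et al. (2021). We define $\mathsf Q(\mathcal F,\varepsilon)$ in the same way as $\mathsf R(\mathcal F,\varepsilon)$, using this oracle.

**Example 2 (Exact oracle).** The block $V_x$ is any fixed unitary-valued function of $x$ and $f(x)$. The usual choice adds the binary expansion of $f(x)$ into a register.

**Example 3 (Local oracle).** Here $f$ is defined on $[0,1]^d$, and the index $x$ ranges over any finite set of points, however fine. The block $V_x$ is any fixed function of $x$ and the germ of $f$ at $x$. It may return derivatives of every order, to any precision.

In each case, we can run the algorithm on a function outside $\mathcal F$, taking any undefined block to be the identity. The output then has a well-defined law, though no guarantee.

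### 2.3 Background on quantum speedups

**General simulation theorems.** Quantum and randomized query complexities are polynomially related for total Boolean functions (Beals et al., 2001) and under several symmetry conditions (Aaronson and Ambainis, 2014; Ben-David, 2016; Chailloux, 2019). These results do not cover promises such as submodularity. For exact identification of a concept in a class $\mathcal C$, Servedio and Gortler (2004) prove a polynomial relation, and Arunachalam et al. (2021) obtain $O(Q^2\log|\mathcal C|/\log Q)$ classical queries by an entropy argument. Optimization need not identify the objective. Moreover, there are doubly exponentially many submodular functions with $O(\log n)$-bit values, so a factor $\log|\mathcal F|$ would itself be exponential.

**Quantum bandits and optimization.** Algorithms and lower bounds are known for particular classes, including multi-armed and linear bandits (Wang et al., 2021; Wan et al., 2023; Liu et al., 2026), convex objectives (Garg et al., 2021; Li and Zhang, 2022), and the two submodular problems of Jiang et al. (2026). For non-monotone submodular maximization under a matroid constraint, the classical threshold is open to our knowledge. Algorithms for its continuous relaxation reach $0.401$ (Buchbinder and Feldman, 2024) and $2\sqrt3-3\approx0.464$ (Aggarwal and Du, 2026), while the hardness bound is $0.478$ (Oveis Gharan and Vondrák, 2011).

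**Information about the optimal decision.** Russo and Van Roy (2016) measure a bandit algorithm's progress by its information about the optimal arm. Bubeck et al. (2015) and Lattimore and Szepesvári (2019) combine this with minimax duality. For convex model classes, Foster et al. (2022) obtain classical bounds that scale with $\log|\Pi|$, and Chen et al. (2024) replace $|\Pi|$ by a fractional covering number. Our proof of Theorem 3 uses this information argument. We extend it to covers by convex subsets and connect it to quantum algorithms.

**Additional related work.** Lemma 7 uses the purification of a random oracle, as in Zhandry (2019). Belovs (2019) showed that Hellinger distance governs the quantum complexity of distinguishing two distributions. Adding a strictly concave term to create slack in submodularity constraints is a familiar device (Vondrák, 2013). Section 4.3 glues Taylor polynomials in the manner of Whitney (1934), using shifted grids as in Chan (1998).

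## 3 A General Simulation Theorem

**Background: The hybrid argument.** The only fact about quantum computation that we need is the following form of the argument of Bennett et al. (1997). Appendix A gives the proof.

**Lemma 1 (Hybrid argument).** *Fix a $Q$-query algorithm and a reference oracle with blocks $V'_x$ and output law $p'$. There is a distribution $q$ on the indices such that every oracle with blocks $V_x$ and output law $p$ satisfies*

$$D_{\rm TV}(p,p')\le Q\,\big(\mathbb E_{x\sim q}\|V_x-V'_x\|^2\big)^{1/2}.$$

A classical learner can run the quantum algorithm on a guess $g$ without making any queries. By Lemma 1, either the output is also good for the true $f$, or samples from $q$ distinguish $f$ from $g$. The difficulty is to bound the number of wrong guesses. Counting functions gives $\log|\mathcal F|$. We count convex sets of functions instead.

**The convex covering number.** A *piece* is a pair $(\mathcal A,z)$, where $\mathcal A\subseteq\mathcal F$ is convex and $z\in\Pi$. It *$\Delta$-covers* $f$ if $f\in\mathcal A$ and $z$ is $\Delta$-optimal for $f$. Define

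$$
\mathsf N(\mathcal F,\Delta)=\inf_P\ \sup_{f\in\mathcal F}\ \frac1{P(\text{pieces that $\Delta$-cover }f)},
\qquad \ell(\mathcal F,\Delta)=\log\big(2\,\mathsf N(\mathcal F,\Delta)\big),
$$

where $P$ ranges over finitely supported distributions on pieces. Our bounds are vacuous when $\mathsf N$ is infinite.

**Lemma 2 (Basic properties).** *Let $\Delta\ge0$.*

1. *If $\mathcal F$ is convex, then $\mathsf N(\mathcal F,\Delta)$ is the fractional covering number of Chen et al. (2024), namely $\inf_{p\in\mathcal P(\Pi)}\sup_{f}1/p(z: f(z)\ge f^\star-\Delta)$.*
2. *If $\mathcal F$ is a union of $K$ convex sets, then $\mathsf N(\mathcal F,\Delta)\le K|\Pi|$.*
3. *If $\mathcal F$ is finite, then $\mathsf N(\mathcal F,\Delta)\le|\mathcal F|$.*

*Proof.* For (1), replacing each $\mathcal A$ by $\mathcal F$ can only increase coverage. For (2), use the uniform distribution on the $K|\Pi|$ pairs. For (3), use singletons paired with their maximizers. ∎

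Part (2) covers many nonconvex promises. Star-concavity and quadratic growth become convex conditions once the maximizer is named. Sparse and additive models become convex once the relevant variables or groups are named.

**The simulation.** A *rule* assigns a law $p_f\in\mathcal P(\Pi)$ to every $f\in[0,1]^{\mathcal X}$. It is *$L$-stable* if, for every $g\in[0,1]^{\mathcal X}$, there is $q_g\in\mathcal P(\mathcal X)$ such that

$$
D_{\rm TV}(p_f,p_g)\le L\,\big(\mathbb E_{x\sim q_g}h^2(f(x),g(x))\big)^{1/2}\qquad\text{for all }f\in[0,1]^{\mathcal X}. \tag{3}
$$

**Theorem 3 (Simulation of stable rules).** *Let $(p_f)$ be $L$-stable. Let $\Delta\ge0$ and $T\ge1$, and put $\xi=L\sqrt{\ell(\mathcal F,\Delta)/T}$.*

*(a) Suppose $\mathbb E_{z\sim p_f}f(z)\ge\alpha f^\star-\varepsilon$ for all $f\in\mathcal F$. Then some bandit algorithm with $T$ pulls is an $(\alpha,\varepsilon+\Delta+\xi)$-approximation on $\mathcal F$.*

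*(b) Suppose $\varepsilon>0$ and $p_f$ gives mass at least $2/3$ to the $\varepsilon$-optimal decisions, for all $f\in\mathcal F$. Then some bandit algorithm with $T$ pulls returns a $\frac65(\varepsilon+\Delta)$-optimal decision with probability at least $\frac16(\frac23-\xi)$, for all $f\in\mathcal F$.*

The proof, in Appendix B.1, compares two averages of the unknown objective under a prior.

- The learner applies the rule to the posterior mean, which may lie outside $\mathcal F$.
- The analysis applies it to the posterior mean given also a piece that covers $f$. By convexity, this average lies in $\mathcal F$, so the rule is correct on it.

When the two averages differ on the sampled arms, the learner gains information about the piece. There are at most $\ell(\mathcal F,\Delta)$ nats to gain.

### 3.1 The largest speedup for structured bandits

**Theorem 4 (Quantum versus classical bandits).** *There is an absolute constant $c$ such that, for every class $\mathcal F$ and every $\varepsilon\in(0,1)$,*

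$$\mathsf R(\mathcal F,2\varepsilon)\le c\,\big(\mathsf Q(\mathcal F,\varepsilon)^2\,\ell(\mathcal F,\varepsilon/4)+\varepsilon^{-2}\big).$$

*Proof.* The blocks of the amplitude oracles for $f$ and $g$ differ in norm by exactly $h(f(x),g(x))$. By Lemma 1, the output law of a $Q$-query algorithm is a $Q$-stable rule. Apply Theorem 3(b) with $\Delta=\varepsilon/4$ and $T=\lceil36Q^2\ell(\mathcal F,\Delta)\rceil$. Then $\xi\le1/6$, and we obtain a $\frac32\varepsilon$-optimal decision with probability at least $1/12$.

Among 24 independent runs, at least one succeeds with probability at least $1-e^{-2}>5/6$. With $O(\varepsilon^{-2})$ more pulls, we estimate all 24 values to within $\varepsilon/4$ with probability at least $5/6$. The candidate with the largest estimate is then $2\varepsilon$-optimal. ∎

For convex classes, each factor in the product also gives a lower bound on the classical complexity.

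**Corollary 5 (Convex classes).** *If $\mathcal F$ is convex, then*

$$
\max\{\mathsf Q(\mathcal F,2\varepsilon),\ \log_2\mathsf N(\mathcal F,2\varepsilon)-1\}\ \le\ \mathsf R(\mathcal F,2\varepsilon)\ \le\ c\,\big(\mathsf Q(\mathcal F,\varepsilon)^2\,\ell(\mathcal F,\varepsilon/4)+\varepsilon^{-2}\big),
$$

*and $\ell(\mathcal F,\varepsilon/4)\le\log(2|\Pi|)$.*

*Proof.* One quantum query simulates a pull. The covering lower bound is of the kind proved by Chen et al. (2024), and it is short for binary rewards. Feed fair coins to a $T$-pull algorithm. Each transcript has at least $2^{-T}$ times its probability under any $f$. So the output is $2\varepsilon$-optimal for each $f$ with probability at least $\frac23 2^{-T}$. Lemma 2 and Theorem 4 give the rest. ∎

The product $\mathsf Q^2\ell$ cannot be improved, even for convex classes and constant accuracy.

**Proposition 6 (Tightness).** *Let $n\ge6$ and $r\ge1$ be integers with $r^2n\le2^{n/2}$. There is a convex class with $\Pi=\mathcal X$ and $|\mathcal X|=2^{n+1}$ such that $\mathsf Q(\mathcal F,1/20)=O(r)$ and $\mathsf R(\mathcal F,1/10)\ge r^2n$.*

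The proof is in Appendix B.2.

**Remark (Pieces must be convex).** Let $\varphi:\{0,1\}^n\to\{0,1\}^n$ satisfy the promise of Simon (1997), with hidden shift $s\ne0$. Give arm $(a,i)$ mean $\varphi(a)_i/2$, and give arm $s'\neq 0$ mean $\mathbf 1\{\varphi(s')=\varphi(0)\}$. Two oracle calls read one bit of $\varphi$, so $O(n^2)$ quantum queries find the optimal arm $s$. Two evaluations of $\varphi$ simulate a pull, so classical algorithms need $2^{\Omega(n)}$ pulls. Thus $\mathsf N$ cannot be replaced by $|\Pi|$ for general classes.

## 4 Application to Exact Oracles: Submodular Maximization and Beyond

An algorithm with an exact oracle can use arbitrarily small differences between values, as in quantum gradient estimation (Jordan, 2005). Its output law need not be stable. We restore stability by randomizing its input. We then show that the randomized input still satisfies the promise for the classes of interest.

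### 4.1 Stability through rounding

Let $w=2^{-b}$ for an integer $b\ge0$, and let $\mathcal Y=\{0,w,2w,\dots,1\}$. Write $v\in[0,1]$ as $(j+u)w$, with $j$ an integer and $u\in[0,1)$. Its *rounding* equals $jw$ with probability $\cos^2(\pi u/2)$, and $(j+1)w$ otherwise. With this choice, the square roots of the probabilities are Lipschitz in $v$.

**Lemma 7 (Rounding lemma).** *Let $\mathcal I$ be finite. Consider a $Q$-query algorithm whose oracle depends on a table $y\in\mathcal Y^{\mathcal I}$. Suppose each block $V_x(y)$ depends only on the entries in a set $S_x\subseteq\mathcal I$ with $1\le|S_x|\le k$. For $v\in[0,1]^{\mathcal I}$, let $p_v$ be the output law when $y$ is drawn once, by rounding the entries of $v$ independently. Then for every $v'$ there is $q\in\mathcal P(\mathcal I)$ such that*

$$D_{\rm TV}(p_v,p_{v'})\le\frac{\pi kQ}{w}\,\big(\mathbb E_{i\sim q}(v_i-v'_i)^2\big)^{1/2}\qquad\text{for all }v.$$

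The proof is in Appendix C.1. Let $\mathcal F^w$ be the set of functions $\mathcal X\to\mathcal Y$ that lie within sup-distance $w$ of a member of $\mathcal F$.

**Theorem 8 (Exact oracles).** *Suppose a $Q$-query quantum algorithm with an exact oracle is an $(\alpha,\varepsilon)$-approximation on $\mathcal F^w$. Then, for every $\eta>0$, some bandit algorithm with*

$$T=\left\lceil\frac{10\,Q^2\,\ell(\mathcal F,\eta)}{w^2\eta^2}\right\rceil$$

*pulls is an $(\alpha,\varepsilon+2w+2\eta)$-approximation on $\mathcal F$.*

*Proof.* Let $p_f$ be the output law on the rounding $y$ of $f$. By (2) and Lemma 7 with $k=1$, this rule is $(\pi Q/w)$-stable. For $f\in\mathcal F$ we have $y\in\mathcal F^w$ and $\|y-f\|_\infty\le w$. Hence

$$\mathbb E_{z\sim p_f}f(z)\ge\alpha\,\mathbb E y^\star-\varepsilon-w\ge\alpha f^\star-\varepsilon-2w .$$

Apply Theorem 3(a) with $\Delta=\eta$. The choice of $T$ gives $\xi\le\eta$. ∎

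### 4.2 Application: Submodular maximization

Let $\mathcal X=2^{[n]}$. Let $\mathcal C$ be a convex cone of nonnegative subadditive set functions that contains every nonnegative monotone submodular function. Examples are the nonnegative functions that are monotone submodular, submodular, monotone subadditive, or subadditive.

Let $\Pi$ be any family that contains $\varnothing$ and all singletons. For these four cones, this covers every downward-closed constraint, after deleting the elements that belong to no feasible set.

**Theorem 9 (Quantum queries do not improve the ratio).** *Let $\eta\in(0,1]$ and $b=\lceil\log_2(32n^3/\eta)\rceil$. Suppose a quantum algorithm with $Q$ exact queries satisfies $\mathbb Ef(\hat z)\ge\alpha f^\star$ for every $f\in\mathcal C$ with values in $\{0,1,\dots,2^b\}$. Then a classical algorithm with $O(Q^2n^9/\eta^4)$ value queries satisfies $\mathbb Ef(\hat z)\ge(\alpha-\eta)f^\star$ for every $f\in\mathcal C$.*

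*Proof.* Let $\mathcal F_1=\mathcal C\cap[0,1]^{\mathcal X}$ and $\rho=1/(4n^2)$, and define

$$f_0(S)=\frac34-\frac12\Big(1-\frac{|S|}n\Big)^2 .$$

This function takes values in $[1/4,3/4]$. Its marginal gains are at least $2\rho$, and its second differences equal $-4\rho$. So every function within sup-distance $\rho$ of $f_0$ is monotone submodular and lies in $\mathcal F_1$.

Put $\gamma=\eta/(8n)$ and $w=2^{-b}$, so that $\gamma\rho/2<w\le\gamma\rho$. The class $\mathcal F=(1-\gamma)\mathcal F_1+\gamma f_0$ is convex. Each $y\in\mathcal F^w$ has the form

$$y=(1-\gamma)f+\gamma(f_0+e),\qquad f\in\mathcal F_1,\quad\|e\|_\infty\le\rho .$$

Hence $y\in\mathcal F_1$, and $2^by$ is a valid input for the quantum algorithm. That algorithm is therefore an $(\alpha,0)$-approximation on $\mathcal F^w$. Apply Theorem 8 with $\gamma$ in place of $\eta$. Since $\ell(\mathcal F,\gamma)=O(n)$, we obtain an $(\alpha,4\gamma)$-approximation on $\mathcal F$ with

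$$O\big(Q^2n/(\rho^2\gamma^4)\big)=O(Q^2n^9/\eta^4)$$

pulls.

Now let $f\in\mathcal C$. Use $n+1$ queries to compute $M=\max_{|S|\le1}f(S)$. Subadditivity gives $f\le nM$, and feasibility gives $f^\star\ge M$. If $M=0$, every output is optimal. Otherwise $\tilde f=f/(nM)$ lies in $\mathcal F_1$ and satisfies $\tilde f^\star\ge1/n$.

Run the bandit algorithm on $(1-\gamma)\tilde f+\gamma f_0$, using one value query per pull. This function is within $\gamma$ of $\tilde f$, so

$$\mathbb E\tilde f(\hat z)\ge\alpha\tilde f^\star-6\gamma\ge(\alpha-\eta)\tilde f^\star. \qquad ∎$$

Thus, for every family of such constraints, the supremum of the constant ratios attainable with polynomially many value queries is the same for quantum and classical algorithms. We do not need to know what that supremum is.

Classical lower bounds also transfer without inspecting their proofs. For example, the exponential lower bound of Oveis Gharan and Vondrák (2011) now holds for quantum algorithms at every constant ratio above $0.478$.

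**Remark (Sharpness).** The separation of Jiang et al. (2026) shows that some polynomial factor in $n$ is needed. We have not optimized ours. The exponent of $Q$ is optimal. Take $n$ even, $\Pi=\{S:|S|\le n/2\}$, and $f=f_0+\rho\mathbf 1_{\{S^\star\}}$ for a hidden set $S^\star$ of size $n/2$. Ratio $1-\rho/2$ requires finding $S^\star$ with probability at least $1/2$, which takes $\Omega(2^n/\sqrt n)$ classical queries. Quantum maximum finding (Dürr and Høyer, 1996) attains ratio $1-\rho/4$ on every input with $O(2^{n/2}\log n)$ queries.

### 4.3 Application: Continuous optimization

Let $\Omega=[0,1]^d$, and let $\Pi\subseteq\Omega$ be any nonempty set, with $f^\star=\sup_\Pi f$. A bandit algorithm may now pull any point of $\Omega$. Write

$$\|f\|_{C^m}=\max_{|\beta|\le m}\ \sup_\Omega|\partial^\beta f| .$$

Fix $m\ge1$, $G\ge1$, and $\rho,\eta\in(0,1]$. Constants $c_m$ depend only on $m$.

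**Theorem 10 (Local oracles).** *Let $\mathcal F$ be a union of $K$ convex sets of functions $\Omega\to[0,1]$, all satisfying $\|f\|_{C^{m+1}}\le G$. Suppose a $Q$-query quantum algorithm with a local oracle is an $(\alpha,\varepsilon)$-approximation on the smooth functions within $C^m$-distance $\rho$ of $\mathcal F$. Then some bandit algorithm with at most*

$$Q^2\log(2K)\Big(\frac{2dG}{\rho\eta}\Big)^{c_m}$$

*pulls is an $(\alpha,\varepsilon+\eta)$-approximation on $\mathcal F$.*

The proof is in Appendix C.2. As with set functions, no robustness assumption is needed when the class has an interior.

**Assumption 1 (Convex derivative constraints).** *There are closed convex sets $\mathcal K_1,\dots,\mathcal K_m$, each containing $0$, such that $\mathcal F$ is the set of $C^m$ functions $f:\Omega\to[0,1]$ with $\nabla^jf(x)\in\mathcal K_j$ for all $x\in\Omega$ and $j\in[m]$. The set $\mathcal K_1$ lies in the $\ell_1$ ball of radius $G$. Some $f_0$ with $\|f_0\|_{C^{m+1}}\le G$ satisfies $f_0+e\in\mathcal F$ whenever $\|e\|_{C^m}\le\rho$.*

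**Corollary 11.** *Under Assumption 1, suppose a $Q$-query quantum algorithm with a local oracle is an $(\alpha,\varepsilon)$-approximation on $\mathcal F$. Then some bandit algorithm with at most $Q^2\big(2dG/(\rho\eta)\big)^{c_m}$ pulls is an $(\alpha,\varepsilon+\eta)$-approximation on $\mathcal F$.*

The proof is in Appendix C.3.

**Example 4.** Take $m=2$ and $\rho=1/(4d^2)$, and impose $\|\nabla f\|_1\le G$.

- DR-submodular functions have entrywise nonpositive Hessians. Assumption 1 holds with $f_0=\frac14+\frac12\bar x-\frac18\bar x^2$, where $\bar x=\frac1d\sum_ix_i$. Indeed, $\partial_i\partial_jf_0=-\rho$ and $\partial_if_0\ge1/(4d)$. The same $f_0$ works if we add monotonicity, or if we constrain only the off-diagonal entries.
- Weakly concave functions satisfy $\nabla^2f\preceq\mu I$ for a given $\mu\ge0$. Assumption 1 holds with $f_0=\frac34-\|x\|_2^2/(4d)$.

Both examples allow an arbitrary feasible set, including a nonconvex one.

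## References

- S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 2014.
- M. Adcock and R. Cleve. A quantum Goldreich–Levin theorem with cryptographic applications. *STACS*, 2002.
- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar, and R. de Wolf. Two new results about quantum exact learning. *Quantum*, 2021.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- A. Belovs. Quantum algorithms for classical probability distributions. *ESA*, 2019.
- S. Ben-David. The structure of promises in quantum speedups. *TQC*, 2016.
- C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
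- E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.
- S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- T. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.
- C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
- D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
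- Y. Jiang, X. Sun, P. Yao, Z. Ye, J. Zhang, and Z. Zhang. Quantum submodular maximization. arXiv:2610.04560, 2026.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- J. Leng, K. Wu, X. Wu, and Y. Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841, 2025.
- T. Li and R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. *NeurIPS*, 2022.
- W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.
- M. Liu, Z. Li, and J. Lui. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319, 2026.
- S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. *SODA*, 2011.
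- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- R. Servedio and S. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.*, 2004.
- D. Simon. On the power of quantum computation. *SIAM J. Comput.*, 1997.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.
- D. Wang, X. You, T. Li, and A. Childs. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS*, 1934.
- M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

## A Technical Tools

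**Proof of Lemma 1.** Let $\psi_j$ be the state just before the $j$-th call when the algorithm uses the reference oracle $O'$. Let $q_j(x)$ be the squared norm of its component with index $x$.

Replace the calls to $O'$ by calls to $O$ one at a time, starting from the last. Replacing the $j$-th call changes the final state by

$$\|(O^{\pm1}-O'^{\pm1})\psi_j\|\le\Big(\sum_xq_j(x)\,\|V_x-V'_x\|^2\Big)^{1/2}.$$

Choose a distribution $q$ with $q(x)\ge\frac1Q\sum_jq_j(x)$ for every $x$. It does not depend on $O$. Summing over $j$ and applying Cauchy–Schwarz bounds the distance between the final states by $Q(\mathbb E_q\|V_x-V'_x\|^2)^{1/2}$. The distance between two unit vectors bounds the total variation distance between the outcomes of any measurement. ∎

**Lemma A.1 (Minimax duality).** *Fix $T$, a real number $a$, and a bounded payoff $J(f,z)$. Suppose that, for every finitely supported prior on $\mathcal F$, some $T$-pull bandit algorithm has $\mathbb EJ(f,\hat z)\ge a$ on average over the prior. Then some $T$-pull bandit algorithm has $\mathbb EJ(f,\hat z)\ge a$ for every $f\in\mathcal F$.*

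*Proof.* There are finitely many deterministic $T$-pull algorithms, because $\mathcal X$ is finite and rewards are binary. Randomized algorithms form a compact simplex over them. For each $f$, those with expected payoff at least $a$ form a closed subset. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, they all intersect. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3

By Lemma A.1, it suffices to prove each guarantee on average over a finitely supported prior. The payoff is $f(z)-\alpha f^\star$ for part (a) and the indicator of success for part (b).

Write $\ell=\ell(\mathcal F,\Delta)$. Fix a finitely supported distribution $P$ on pieces that $\Delta$-covers each $f\in\mathcal F$ with probability at least $e^{-\ell}$. Draw $f$ from the prior. For the analysis only, draw $W=(\mathcal A,Z)$ from $P$ conditioned on $\Delta$-covering $f$. Then

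$$
I(W;f)\le\mathbb E\,D_{\rm KL}(P_{W|f}\,\|\,P)=\mathbb E\log\frac1{P(\text{pieces that $\Delta$-cover }f)}\le\ell. \tag{4}
$$

**The algorithm.** Let $H_t$ be the history of the first $t$ pulls. In round $t$, compute $g_t=\mathbb E[f\mid H_{t-1}]$, pull $x_t\sim q_{g_t}$, and observe $o_t$. After $T$ rounds, draw $\tau$ uniformly from $[T]$ and output $\hat z\sim p_{g_\tau}$. All draws use fresh randomness.

**The information bound.** Define $u_t=\mathbb E[f\mid H_{t-1},W]$. This is a finite convex combination of members of $\mathcal A$, so $u_t\in\mathcal A\subseteq\mathcal F$.

Given $H_{t-1}$, the arm $x_t$ is independent of $(f,W)$. The bit $o_t$ has mean $u_t(x_t)$ given $(H_{t-1},x_t,W)$, and mean $g_t(x_t)$ given $(H_{t-1},x_t)$. By the chain rule,

$$
\sum_{t=1}^T\mathbb E\,\mathrm{kl}\big(u_t(x_t)\,\|\,g_t(x_t)\big)=I(W;H_T)\le I(W;f)\le\ell .
$$

The first inequality holds because $W$ and $H_T$ are independent given $f$. Combining this with (2), (3), and Jensen's inequality gives

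$$\mathbb E\,D_{\rm TV}(p_{u_\tau},p_{g_\tau})\le L\sqrt{\ell/T}=\xi. \tag{5}$$

Let $\mathcal G$ be the $\sigma$-field generated by $(\tau,H_{\tau-1},W,\hat z)$. Given $(\tau,H_{\tau-1})$, the output is independent of $(f,W)$. Therefore

$$\mathbb E[f\mid\mathcal G]=u_\tau. \tag{6}$$

**Part (a).** The function $u_\tau$ takes values in $[0,1]$ and belongs to $\mathcal F$. By (6), (5), and the hypothesis,

$$
\mathbb Ef(\hat z)=\mathbb E\,\mathbb E_{z\sim p_{g_\tau}}u_\tau(z)\ \ge\ \mathbb E\,\mathbb E_{z\sim p_{u_\tau}}u_\tau(z)-\xi\ \ge\ \alpha\,\mathbb Eu_\tau(Z)-\varepsilon-\xi .
$$

Finally, $\mathbb Eu_\tau(Z)=\mathbb Ef(Z)\ge\mathbb Ef^\star-\Delta$, and $\alpha\le1$.

**Part (b).** The event $E=\{u_\tau(\hat z)\ge u_\tau(Z)-\varepsilon\}$ belongs to $\mathcal G$. By the hypothesis applied to $u_\tau$ and by (5), it has probability at least $2/3-\xi$. On $E$, (6) gives

$$\mathbb E[f^\star-f(\hat z)\mid\mathcal G]\le\Delta+u_\tau(Z)-u_\tau(\hat z)\le\varepsilon+\Delta .$$

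Since $f^\star-f(\hat z)\ge0$, Markov's inequality applies. On $E$, the gap is at most $\frac65(\varepsilon+\Delta)$ with conditional probability at least $1/6$. ∎

### B.2 Proof of Proposition 6

The arms are two disjoint copies of $\{0,1\}^n$, called *probes* and *targets*. For $\theta\in\mathcal P(\{0,1\}^n)$, let $\hat\theta(a)=\sum_s\theta_s(-1)^{a\cdot s}$, and set

$$f_\theta(\text{probe }a)=\frac12+\frac{\hat\theta(a)}{8r},\qquad f_\theta(\text{target }s)=\frac34+\frac{\theta_s}4 .$$

The class $\mathcal F=\{f_\theta\}$ is an affine image of a simplex, so it is convex. Every target is better than every probe.

**Quantum upper bound.** We use Fourier sampling (Bernstein and Vazirani, 1997; Adcock and Cleve, 2002). At probe $a$, the oracle rotates by the angle $\frac\pi4+\frac12\arcsin\frac{\hat\theta(a)}{4r}$. Apply it $2r$ times, following each call by a rotation through $-\pi/4$. The total angle is

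$$A(a)=r\arcsin\frac{\hat\theta(a)}{4r},\qquad|A(a)|\le\frac\pi8 .$$

Both $\sin A$ and $r\sin(A/r)$ lie between $A-A^3/6$ and $A$. Since $r\sin(A(a)/r)=\hat\theta(a)/4$,

$$\big|\sin A(a)-\hat\theta(a)/4\big|\le(\pi/8)^3/6<0.011 .$$

Apply this procedure to the uniform superposition of probes, with the qubit in state $|0\rangle$. Then apply the Hadamard transform to the index. The amplitude of $|s\rangle|1\rangle$ is

$$2^{-n}\sum_a(-1)^{a\cdot s}\sin A(a)\ \ge\ \theta_s/4-0.011 .$$

If $\max_s\theta_s>1/5$, a measurement returns an optimal target with probability at least $1/900$. Repeat a constant number of times, estimate the means of the returned targets to within $1/40$, and output the best. This succeeds with probability at least $2/3$ and uses $O(r)$ queries. If $\max_s\theta_s\le1/5$, every target is $1/20$-optimal.

**Classical lower bound.** We use Fano's method with a reference distribution, as in Chen et al. (2024). Let $\theta$ be the point mass at a uniformly random $s$. Only target $s$ is $1/10$-optimal. Consider a successful algorithm with $T$ pulls, and let $E$ be the event that it pulls or outputs target $s$. Then $\mathbb P(E)\ge2/3$.

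Lower the mean of target $s$ to $3/4$. This leaves $\mathbb P(E)$ unchanged, because the two processes agree until that arm is first pulled. Compare the modified instance with the reference instance in which all probes have mean $1/2$ and all targets have mean $3/4$. Under the reference, the transcript is independent of $s$, so $E$ has probability at most $(T+1)2^{-n}$.

Each pull contributes at most $\mathrm{kl}(\frac12+\frac1{8r}\,\|\,\frac12)\le1/(16r^2)$ to the KL divergence. By data processing and the bound $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$,

$$\frac T{16r^2}\ge\frac23\log\frac{2^n}{T+1}-\log2 .$$

Suppose $T<r^2n$. Then $T+1\le2^{n/2}$, so $T\ge16r^2(n/3-1)\log2$. For $n\ge6$ this is at least $r^2n$, a contradiction. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 7

For $a\in[0,1]$, let $\nu(a)\in\mathbb R^{\mathcal Y}$ be the unit vector of square roots of its rounding probabilities. As $a$ crosses an interval of the grid, $\nu(a)$ traverses a quarter circle at speed $\pi/(2w)$. The path is continuous at grid points. Hence

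$$\|\nu(a)-\nu(a')\|\le\frac\pi{2w}|a-a'|. \tag{7}$$

Give each $i\in\mathcal I$ an auxiliary register, and prepare these registers in the state $\nu(v)=\bigotimes_i\nu(v_i)$. Replace each block by

$$\tilde V_x=\sum_yV_x(y)\otimes|y\rangle\langle y| .$$

The whole circuit is diagonal in $y$. Measuring the algorithm's own registers therefore gives exactly the law $p_v$.

Fix $v'$. Given $v$, let $U_i$ be the rotation that takes $\nu(v'_i)$ to $\nu(v_i)$ in the plane they span and fixes the orthogonal complement. If the two vectors are equal, let $U_i$ be the identity. Then $\|U_i-I\|=\|\nu(v_i)-\nu(v'_i)\|$.

The operator $U=\bigotimes_iU_i$ commutes with the algorithm's fixed unitaries and with its final measurement. Thus $p_v$ is also the output law when the auxiliary registers start in $\nu(v')$ and the blocks are $U^\dagger\tilde V_xU$.

The factors $U_i$ with $i\notin S_x$ commute with $\tilde V_x$. By (7),

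$$
\|U^\dagger\tilde V_xU-\tilde V_x\|\le2\sum_{i\in S_x}\|U_i-I\|\le\frac{\pi k}w\Big(\frac1{|S_x|}\sum_{i\in S_x}(v_i-v'_i)^2\Big)^{1/2}.
$$

Apply Lemma 1 with the auxiliary state $\nu(v')$ and the reference blocks $\tilde V_x$. It gives a distribution on $x$ that does not depend on $v$. Define $q$ by drawing $x$ from this distribution and then $i$ uniformly from $S_x$. ∎

### C.2 Proof of Theorem 10

We encode $f$ by a finite table of Taylor coefficients. Each entry can be sampled with one pull, and each local query reads only polynomially many entries. Below, $c\ge1$ denotes constants that depend only on $m$. Put $\sigma=\rho\eta/8$.

**Step 1: Smoothing.** Fix a smooth probability density $\kappa_1$ with compact support in $(0,1)$, and let $\kappa=\kappa_1^{\otimes d}$. For $\lambda\in(0,1)$ and $x\in\mathbb R^d$, define

$$S_\lambda f(x)=\lambda^{-d}\int_\Omega f(x')\,\kappa\Big(\frac{x'-(1-\lambda)x}{\lambda}\Big)\,dx' .$$

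For $x\in\Omega$, this equals $\mathbb E_{Y\sim\kappa}f((1-\lambda)x+\lambda Y)$.

Differentiate the kernel. For every $x\in\mathbb R^d$ and $|\beta|\le m+1$, this gives a function $\psi_{x,\beta}$, independent of $f$, such that

$$
\partial^\beta S_\lambda f(x)=\int_\Omega f\,\psi_{x,\beta},\qquad
\|\psi_{x,\beta}\|_1\le\lambda^{-|\beta|}\prod_i\|\kappa_1^{(\beta_i)}\|_1\le B:=(c/\lambda)^{m+1}. \tag{8}
$$

At most $m+1$ factors in the product differ from one, so $B$ does not depend on $d$ except through $\lambda$.

Differentiating $f$ instead gives

$$\partial^\beta S_\lambda f(x)=(1-\lambda)^{|\beta|}\,\mathbb E\,\partial^\beta f((1-\lambda)x+\lambda Y)\qquad(x\in\Omega).$$

Hence $\|S_\lambda f-f\|_{C^m}\le(m+d)G\lambda$. Choose $\lambda=\sigma/(3(m+d)G)$, so that

$$\|S_\lambda f-f\|_{C^m}\le\sigma/3. \tag{9}$$

**Step 2: A partition of unity with $d+1$ terms.** Let $s\in(0,1]$. For $j=0,\dots,d$, let grid $j$ be the partition of $\mathbb R^d$ into half-open cubes of side $s$, shifted by $sj/(d+1)$ in every coordinate.

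Fix a smooth 1-periodic function $\omega:\mathbb R\to[0,1]$ with the following properties:

- It vanishes within distance $1/(4(d+1))$ of $\mathbb Z$.
- It equals one at distance at least $1/(2(d+1))$ from $\mathbb Z$.
- Its derivatives satisfy $|\omega^{(l)}|\le(cd)^l$ for $l\le m$.

Set

$$\omega_j(x)=\prod_{i=1}^d\omega\Big(\frac{x_i}s-\frac j{d+1}\Big),\qquad\chi_j=\frac{\omega_j}{\sum_{j'}\omega_{j'}} .$$

For each coordinate $i$, at most one $j$ makes the $i$-th factor smaller than one. There are $d$ coordinates and $d+1$ grids, so some $\omega_j(x)$ equals one. The denominator is therefore at least one.

The $\chi_j$ are smooth and sum to one, and $\chi_j$ vanishes near the cube boundaries of grid $j$. We have $|\partial^\beta\omega_j|\le(cd/s)^{|\beta|}$, and the derivatives of the denominator are at most $d+1$ times this bound. The product and quotient rules give

$$|\partial^\beta\chi_j|\le(cd^2/s)^{|\beta|}\qquad(|\beta|\le m). \tag{10}$$

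**Step 3: Reconstruction from a table.** Let $\mathcal I$ consist of the pairs $(J,\beta)$, where $J$ is a cube of one of the grids that meets $\Omega$, and $|\beta|\le m$. Let $x_J$ be the center of $J$, and let $J_j(x)$ be the cube of grid $j$ that contains $x$. For $a\in\mathbb R^{\mathcal I}$ and $x\in\Omega$, define

$$\mathcal E[a](x)=\sum_{j=0}^d\chi_j(x)\sum_{|\beta|\le m}\frac{a_{J_j(x),\beta}}{\beta!}\,\big(x-x_{J_j(x)}\big)^\beta .$$

This function is smooth in $x$ and linear in $a$. There are at most $(d+1)^m$ multi-indices, so its germ at any point depends on at most $k=(d+1)^{m+1}$ entries of $a$.

Let $a(f)_{J,\beta}=\partial^\beta S_\lambda f(x_J)$. We claim that, with $D=cd^{3m+2}$,

$$
\|\mathcal E[a]\|_{C^m}\le Ds^{-m}\|a\|_\infty,\qquad\|\mathcal E[a(f)]-S_\lambda f\|_{C^m}\le DBs. \tag{11}
$$

For the first bound, every derivative of each polynomial is at most $(d+1)^m\|a\|_\infty$ on its cube. Apply the Leibniz rule and (10), and sum over the $d+1$ grids.

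For the second bound, write the difference as $\sum_j\chi_jR_j$, where $R_j$ is the Taylor polynomial on $J_j(x)$ minus $S_\lambda f$. By (8) and Taylor's theorem,

$$|\partial^{\beta'}R_j|\le B(ds)^{m+1-|\beta'|}\qquad(|\beta'|\le m).$$

For $|\beta|\le m$, each Leibniz term of $\partial^\beta(\chi_jR_j)$ is therefore at most

$$(cd^2/s)^{|\beta|-|\beta'|}\,B(ds)^{m+1-|\beta'|}\le c^mBd^{3m+1}s .$$

Summing these terms proves (11).

**Step 4: Rounding the table.** By (8), the table

$$v(f)=\frac12+\frac{a(f)}{2B}$$

lies in $[0,1]^{\mathcal I}$. Choose $s=\sigma/(3DB)$, and choose a power of two $w\in(s^{m+1}/4,\ s^{m+1}/2]$. For $y\in\mathcal Y^{\mathcal I}$, let $\Phi_y=\mathcal E[B(2y-1)]$.

If $y$ is a rounding of $v(f)$ for some $f\in\mathcal F$, then (9) and (11) give

$$\|\Phi_y-f\|_{C^m}\le\sigma/3+DBs+2DBws^{-m}\le\sigma. \tag{12}$$

Since $\sigma\le\rho$, the quantum algorithm's guarantee applies to $\Phi_y$.

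**Step 5: A finite bandit problem.** Partition $\Omega$ into $\lceil dG/\sigma\rceil^d$ congruent cubes. Each $f\in\mathcal F$ varies by at most $\sigma$ on each of them. Form $\Pi_0$ by choosing one point of $\Pi$ from every cube that meets $\Pi$.

Consider the bandit problem with arms $\mathcal I\sqcup\Pi_0$, feasible set $\Pi_0$, and class

$$\mathcal F'=\{(v(f),f|_{\Pi_0}):f\in\mathcal F\}.$$

This class is an affine image of $\mathcal F$, so it is a union of $K$ convex sets. By Lemma 2, $\ell(\mathcal F',0)\le\log(2K|\Pi_0|)$.

One pull of $f$ simulates one pull in this problem. This is immediate for arms in $\Pi_0$. For arm $(J,\beta)$, let $\psi=\psi_{x_J,\beta}$. With probability $1-\|\psi\|_1/B$, return a fair coin. Otherwise, draw $x$ with density proportional to $|\psi|$, pull it to obtain $o$, and return a bit with mean $(1+o\operatorname{sign}\psi(x))/2$. By (8), the overall mean is $v(f)_{J,\beta}$.

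Define a rule as follows. Round the $\mathcal I$-part of the input to $y$, run the quantum algorithm on $\Phi_y$, and replace its output by the representative in $\Pi_0$. By Lemma 7 and (2), this rule is $(\pi kQ/w)$-stable. By (12) and the choice of $\Pi_0$, its expected value on any $f\in\mathcal F$ is at least $\alpha f^\star-\varepsilon-3\sigma$.

Apply Theorem 3(a) with $\Delta=0$ and

$$T=\left\lceil\Big(\frac{\pi kQ}{w\sigma}\Big)^2\log(2K|\Pi_0|)\right\rceil .$$

The resulting algorithm satisfies

$$\mathbb Ef(\hat z)\ge\alpha\max_{\Pi_0}f-\varepsilon-4\sigma\ge\alpha f^\star-\varepsilon-5\sigma\ge\alpha f^\star-\varepsilon-\eta .$$

For fixed $m$, each of $k$, $1/w$, $1/\sigma$, and $\log|\Pi_0|$ is bounded by a polynomial in $dG/(\rho\eta)$. This gives the stated number of pulls. ∎

### C.3 Proof of Corollary 11

Put $\gamma=\eta/8$ and $\lambda=\gamma/G$. For $f\in\mathcal F$, let

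$$\tilde f=(1-\gamma)S_\lambda f+\gamma f_0 .$$

On $\Omega$, the tensor $\nabla^jS_\lambda f$ is $(1-\lambda)^j$ times an average of elements of $\mathcal K_j$. Each $\mathcal K_j$ is closed, convex, and contains $0$, so $S_\lambda f\in\mathcal F$. The gradient bound gives $\|S_\lambda f-f\|_\infty\le G\lambda=\gamma$. Hence $\|\tilde f-f\|_\infty\le2\gamma$.

The class $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$ is convex. By (8), it is bounded in $C^{m+1}$ by $\max\{G,(c/\lambda)^{m+1}\}$. If $\|e\|_{C^m}\le\gamma\rho$, then

$$\tilde f+e=(1-\gamma)S_\lambda f+\gamma(f_0+e/\gamma)\in\mathcal F .$$

Theorem 10 therefore applies to $\tilde{\mathcal F}$ with $K=1$, radius $\gamma\rho$, and accuracy $\eta/2$. It gives an $(\alpha,\varepsilon+\eta/2)$-approximation on $\tilde{\mathcal F}$ with the stated number of pulls.

To simulate a pull of $\tilde f$ at $x$, return a bit with mean $f_0(x)$ with probability $\gamma$. Otherwise, draw $Y\sim\kappa$ and pull $f$ at $(1-\lambda)x+\lambda Y$. Passing from $\tilde f$ back to $f$ costs at most $4\gamma=\eta/2$ in the guarantee. ∎
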